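# The Arithmetic of Heterogeneity in Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu's statistical separation between multimodal and unimodal learning rests on one example: the modalities are $x$ and $y=\theta x$, and the label is $\sin(1/y)$. One multimodal sample determines $\theta$. We ask how many samples the best unimodal learner needs, and find that the answer is number-theoretic. For $x$ uniform on a grid of $N$ points and a random $\theta$, the optimal error with $N^\alpha$ samples tends to $\frac2\pi(1-\rho(1/\alpha))$, where $\rho$ is Dickman's function. This law survives label noise, and it also gives the value of the best $b$-bit second modality. On an arbitrary rational domain, the minimax rate is determined by the size of the largest irredundant set, and a version of this holds for all Fourier-feature predictors with linear connections. For binary labels we find the order of the VC dimension on the grid, which involves every iterated logarithm. We also show that the distribution used in the original lower bound is unimodally easy, and we repair that bound.

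## 1 Introduction

Some fifteen centuries ago, the *Sunzi Suanjing* asked how to recover an object from several of its appearances:

> *"There are certain things whose number is unknown. Counted by threes, two are left over; by fives, three are left over; by sevens, two are left over. How many things are there?"*

The three observations tell us what is left over when we count by fifteens. They tell us nothing about counting by elevens. This paper shows that the same distinction governs the central example in the theory of multimodal learning.

Lu [14] attributes the benefit of a second modality to two properties. *Connection* means that one modality can be learned from the other. *Heterogeneity* means that the label is much harder to learn from one modality than from both. The witness that the two can coexist is

$$x\in(0,1],\qquad y=\theta x,\qquad z=\sin(1/y).$$

Its heterogeneity is argued from the large Gaussian average of the class $\{\sin(1/\theta x)\}$. But a Gaussian average only bounds the error from above. The multimodal learner succeeds by reading $\theta$ off an exact real number, and a unimodal learner might do the same with $z$. This raises a question:

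> What is the true learning curve without the second modality, and which property of the inputs determines it?

The table gives our answers for a small fixed error $\varepsilon$. The grid is $\{1/N,2/N,\dots,1\}$, $\pi(N)$ counts the primes up to $N$, and $\log_i$ is the $i$-fold iterated logarithm. In every row, one multimodal sample gives zero error.

| Distribution of $x$ | Labels | Unimodal samples needed |
|---|---|---|
| any without atoms | exact | at most $3$ |
| the hard distribution of [14] | exact | $O(1/\varepsilon)$ |
| uniform on the grid, with $\theta$ random | exact or noisy | $N^{\exp(-\pi\varepsilon/2)+o(1)}$ |
| worst case on the grid | exact | $\Theta(\pi(N)/\varepsilon)$ |
| worst case on the grid | signs | $\Theta(\pi(N)\log_3N\log_4N\cdots/\varepsilon)$ |

The common mechanism is that a sample at $x=j/N$ carries information about a hidden frequency modulo $j$. After $n$ random samples, the primes up to roughly $n$ have been covered. A new input is then predictable essentially when $j$ has no larger prime factor.

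Two of our results reach beyond the example itself. First, we determine the learning curve under the *best possible* second modality with $b$ bits per sample. To reduce the error by a constant, that modality needs exponentially more bits than $x$ has. Second, for Fourier-feature predictors with linear connections in any dimension, we characterize unimodal learnability by an invariant of the input domain alone. For this family, that supplies a hypothesis-independent notion of heterogeneity, as asked for in [14].

Section 2 fixes the model and revisits the original hard instance. Section 3 treats random inputs, Section 4 treats worst-case inputs, and Section 5 lists what remains open. Proofs are in the appendix.

### 1.1 Related Works

**Theoretical multimodal learning**: Huang et al. [11] compare sets of modalities through the quality of a learned representation. Lu [14] gives the statistical separation studied here. Computational separations are due to Lu [15] and Karchmer [12], who also observes that the model is that of learning with privileged information [21]. The lower bound in [14] is a constant bound for empirical risk minimization (ERM), on a distribution chosen after the sample size. We know of no earlier determination of the optimal unimodal risk in this example.

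**Periodic hypothesis classes**: sinusoids are the textbook class of infinite VC dimension. Yarotsky [22] studies the finite sets on which they can approximate arbitrary values. Huang and Li [10] bound the complexity of sine networks on integer inputs. For Gaussian inputs in dimension $q$, Song, Zadik and Bruna [18] recover a noiseless periodic neuron from $q+1$ samples, and Sontag [19] proves generic identifiability for analytic families. The first row of the table is an elementary case of this known phenomenon.

**Exact labels**: Bartlett, Long and Williamson [2] showed that exact real labels can make a class of infinite fat-shattering dimension learnable. See [6] for a recent example of the effect of rounding, and [1] for a general theory of realizable regression. Our contribution is to compute the rates for a natural family.

**Borrowed techniques**: irredundant sets appear in the learning of integer lattices [9]. We use the halving algorithm [13], leave-one-out analysis [8], conditioning on extra random observations [16], and Riesz products from the theory of Sidon sets [17]. The recursion over large primes in Appendix E comes from Bleicher and Erdős [4], who used it to count sums of unit fractions. The lower bound on dissociated sets that we reprove there is contained in the work of Bettin, Grenié, Molteni and Sanna [3].

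## 2 Setting

A parameter $\theta\in(0,1]$ and a distribution $\mu$ on $\mathcal X\subset(0,1]$ generate the data

$$x\sim\mu,\qquad y=\theta x,\qquad z=\psi\Big(\frac1{2\pi y}\Big).$$

**Assumption 1.** The known function $\psi:\mathbb R\to[-1,1]$ has period $1$ and total variation at most $V$ over a period.

Unless stated otherwise, $\psi(u)=\sin2\pi u$, which gives the example of [14]. As in that paper, $\mathcal G$ is the class of connections $x\mapsto\theta x$, and $\mathcal F$ contains the single predictor $y\mapsto z$.

A unimodal learner receives $n$ independent pairs $(x,z)$ and returns any function $\hat h$, possibly at random. Its *risk* is $\mathbb E|\hat h(x)-z|$, averaged over the sample and a fresh test point. We may assume $|\hat h|\le1$. Since the best multimodal predictor has zero loss, this is also the excess risk of [14].

It is convenient to put $t=1/x$ and $\omega=1/(2\pi\theta)$, so that $z=\psi(\omega t)$. We call $\omega t \bmod 1$ the *phase* at $t$. On a finite set of rational inputs the phases are periodic in $\omega$, so we may let $\omega$ range over $\mathbb R$. A *random* $\theta$ means that $\omega$ is uniform over a common period.

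**Definition 1 (Irredundancy).** A finite set $S\subset\mathbb Q^q$ is *irredundant* if none of its elements is an integer combination of the others. For $T\subset\mathbb Q^q$, let $r(T)$ be the supremum of the sizes of its irredundant subsets.

### 2.1 A Motivating Example

We compare three input distributions. For each of them, the Gaussian average

$$G(\mathcal F\circ\mathcal G(X))=\mathbb E_\zeta\sup_\theta\sum_{i=1}^n\zeta_i\sin\frac1{\theta x_i}$$

has expectation $\Omega(n)$, where the $\zeta_i$ are independent standard Gaussians. This follows, respectively, from Kronecker's theorem, from [14], and from Remark 3 below.

First, suppose that $\mu$ has no atoms. If positive $\omega\ne\omega'$ give the same label at $t$, then $(\omega-\omega')t$ or $(\omega+\omega')t$ lies in $\frac12\mathbb Z$. If they agree at three inputs, two of those inputs therefore have a rational ratio. This has probability zero, so three samples determine $\theta$.

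Second, consider the distribution in Case 1 of the proof of [14, Theorem 7]. It is the following one, with $m\ge n^3$.

**Proposition 2.** *Let $x$ be uniform on $\{1/(1+16^{-i}):1\le i\le m\}$, where $m\ge2$. For every $\theta$, every unimodal ERM over $\mathcal F\circ\mathcal G$ has risk at most $\frac{20}{n+1}+4(2/3)^{n+1}$.*

That proof asserts a risk of at least $1/4$ for some $\theta$, so this step of it fails. Changing one digit of the frequency preserves the signs of the other labels, but not their values.

Third, let $x$ be uniform on $\{p/N:p\le N\text{ prime}\}$, where $\pi(N)\ge2n$. The numbers $N/p$ form an irredundant set, and the test input is unseen with probability at least $1/2$. By Lemma 12, *every* unimodal learner has risk at least $\sqrt3/(2\pi)$ for a random $\theta$.

**Remark 3.** The third family restores the statement of [14, Theorem 7]. For any class $\mathcal H$ of $[-1,1]$-valued functions, symmetrization and contraction bound the risk of ERM by the best risk in $\mathcal H$ plus $\sqrt{2\pi}\,\mathbb E\,G(\mathcal H(X))/n$. This is at most $\sqrt{2\pi}$ times the heterogeneity gap of [14]. Hence some $\theta$ makes both the risk and the gap $\Omega(1)$.

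## 3 The Case of Random Inputs

Let $x$ be uniform on the grid $\mathcal X_N=\{j/N:1\le j\le N\}$. We allow any $\psi$ satisfying Assumption 1. We also allow noise: a fixed channel may independently replace each training label $z$ by a random value in $[-2,2]$ with mean $z$. The risk is still measured against the clean label.

**Definition 4 (Finite-precision modality).** A *$b$-bit modality* is any measurable map $\gamma(\theta,x)\in\{0,1\}^b$, known to the learner. Its value is revealed on training inputs only. Let $R^{\rm avg}_N(n,b)$ be the infimum, over all $b$-bit modalities and all learners, of the risk for a random $\theta$. Define $R^{\max}_N(n,b)$ in the same way, using the supremum of the risk over $\theta$.

Unimodal learning is the case $b=0$. Rounding $y$ to $b$ bits is one possible modality, and a teacher who knows $\theta$ may design better ones.

Dickman's function $\rho$ is the continuous function with $\rho(u)=1$ on $[0,1]$ and $u\rho'(u)=-\rho(u-1)$ for $u>1$. Put

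$$D_N(B)=1-\rho\Big(\frac{\log N}{\log B}\Big),\qquad v_\psi=\min_a\int_0^1|a-\psi(u)|\,du,\qquad \eta=\frac{\log\log N}{\log N}.$$

**Theorem 5.** *Let $N\ge16$, $n\ge2$, $b\ge0$ and $B=n(b+1)$. With or without noise,*

$$R^{\rm avg}_N(n,b)=v_\psi D_N(B)+O(\eta),\qquad R^{\rm avg}_N(n,b)\le R^{\max}_N(n,b)\le D_N(B)+O(\eta).$$

*The implied constants depend only on $V$. For the sine, moreover,*

$$\frac1n\,\mathbb E\,G(\mathcal F\circ\mathcal G(X))=\sqrt{2/\pi}\;D_N(n)+O(\eta).$$

For the sine, $v_\psi=2/\pi$. For its sign, $v_\psi=1$, so the theorem gives the minimax curve as well.

**Remark 6.** On $[1,2]$ we have $\rho(u)=1-\log u$. For $\frac12\le\alpha\le1$, the optimal average unimodal risk in Lu's example with $N^\alpha$ samples therefore tends to $\frac2\pi\log\frac1\alpha$. For fixed $0<\varepsilon<\frac2\pi\log2$, the sample complexity is $N^{\exp(-\pi\varepsilon/2)+o(1)}$.

### 3.1 Necessity of A Precise Connection

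In Theorem 5, samples and bits enter only through the product $n(b+1)$. The function $\alpha\mapsto\rho(1/\alpha)$ is Lipschitz (Appendix B), which limits what any digital modality can contribute.

**Corollary 7.** *Uniformly in $n\ge2$,*

$$R^{\rm avg}_N(n,0)-R^{\rm avg}_N(n,b)=O\Big(\frac{\log(b+1)+\log\log N}{\log N}\Big).$$

The input has $O(\log N)$ bits, yet lowering the risk by a constant takes a second modality with $N^{\Omega(1)}$ bits. By Theorem 5, vanishing risk for the sine from a bounded number of samples takes $N^{1-o(1)}$ bits. The one-sample multimodal learner thus depends on exponential precision, and no re-encoding of $y$ avoids this.

## 4 The Role of the Domain

We now return to exact labels and let an adversary choose the distribution. Let $R_{\mathcal X}(n)$ be the minimax unimodal risk over all $\theta$ and all $\mu$ on $\mathcal X$.

**Theorem 8.** *Let $\mathcal X\subset(0,1]\cap\mathbb Q$ and $r=r(\{1/x:x\in\mathcal X\})$. If $2\le r\le\infty$, then for all $n\ge1$,*

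$$\frac1{10}\min\Big\{1,\frac r{n+1}\Big\}\le R_{\mathcal X}(n)\le\min\Big\{1,\frac{3r}{n+1}\Big\}.$$

*For the grid $\mathcal X_N$ with $N\ge2$, we have $r=\pi(N)$.*

**Remark 9.** A large Gaussian average says that many label vectors can be *approximated*. Irredundancy says that one label can be changed while the others stay *exactly* fixed. With exact labels, the second property determines the difficulty.

The same invariant applies when the predictor is unknown and the modalities are vectors. Let the input $t$ range over $T\subset\mathbb Q^q$, and let $y=\Theta t$ for an unknown $\Theta\in\mathbb R^{k\times q}$. Fix nonzero $w_1,\dots,w_K\in\mathbb R^k$, and let the label be $f(y)$ for an unknown $f$ in

$$\mathcal F_K=\Big\{y\mapsto\sum_{l=1}^Ka_l\sin2\pi\big(\langle w_l,y\rangle+\beta_l\big):\ \sum_l|a_l|\le1,\ \beta_l\in\mathbb R\Big\}.$$

**Theorem 10.** *Let $|T|\ge2$, $n\ge1$ and $\tilde r=r(T\times\{1\})$.*

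1. *A learner trained on triples $(t,y,z)$ and tested on $t$ alone can achieve risk at most $(q+2K)/(n+1)$.*
2. *Every unimodal learner has worst-case risk at least $\frac1{10}\min\{1,\tilde r/(n+1)\}$.*
3. *Every unimodal ERM over the composite class has risk at most $C\tilde r\log(n+1)/n$, where $C$ depends only on $K$ and $q$.*

Thus the second modality is necessary for distribution-free learning exactly when $\tilde r=\infty$. This condition does not involve the features, their number, or the dimension of $y$.

### 4.1 Comparison with Binary Labels

Suppose that only the sign of the label is kept, with $\operatorname{sgn}0=1$. The minimax risk then has order $\min\{1,d/n\}$, where $d$ is the VC dimension [8]. Write $\operatorname{Log}u=\max\{1,\log u\}$, and let $\operatorname{Log}_i$ be its $i$-fold iterate.

**Theorem 11.** *The VC dimension of $\{x\mapsto\operatorname{sgn}\sin(1/\theta x):\theta\in(0,1]\}$ on $\mathcal X_N$ is*

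$$\Theta\Big(\frac N{\log N}\prod_{i\ge3}\operatorname{Log}_iN\Big).$$

Only finitely many factors differ from $1$. Comparing with Theorem 8, discarding the magnitude of the label multiplies the worst-case sample complexity by $\Theta(\operatorname{Log}_3N\operatorname{Log}_4N\cdots)$. The proof also gives the order of the largest set of unit fractions with denominators at most $N$ and distinct subset sums (Erdős problem 321). We claim no priority for that by-product.

## 5 Limitations and Future Directions

**Periodic predictors**: all our results use periodicity. They do not describe heterogeneity for general pairs $(\mathcal F,\mathcal G)$.

**Sharper constants**: for real-valued sine labels and worst-case $\theta$, Theorem 5 only places the risk between $\frac2\pi D_N$ and $D_N$, up to $O(\eta)$. In Theorem 10, the bounds differ by a logarithm and by a very large function of $K$ and $q$.

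**Computation**: our learner for noisy labels searches an exponentially large net. We do not know whether the Dickman curve can be attained under noise in time polynomial in $n$ and $\log N$.

## 6 Conclusion

In the sine example, the value of the second modality is decided by integer relations among the reciprocals of the inputs. These relations give a Dickman learning curve on a uniform grid and an irredundancy criterion on general rational domains. The separation proposed in [14] holds against every unimodal learner once the inputs are chosen appropriately. On the uniform grid, however, it requires a second modality far more precise than the first.

## A Two Lemmas and the Proof of Proposition 2

**Lemma 12.** *Let $S\cup\{t\}$ be a finite subset of $L^{-1}\mathbb Z^q$, where $L$ is a positive integer. Let $\kappa\in\{1,2,\dots,\infty\}$ be the order of $t$ modulo the group generated by $S$.*

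*(a) If $\kappa\delta\in\mathbb Z$, or if $\kappa=\infty$ and $\delta$ is arbitrary, then some $\omega'\in\mathbb R^q$ satisfies $\langle\omega',t\rangle\equiv\delta$ and $\langle\omega',s\rangle\equiv0 \pmod 1$ for all $s\in S$.*

*Now let $\omega$ be uniform on $\mathbb R^q/L\mathbb Z^q$, and put $\phi_s=\langle\omega,s\rangle\bmod1$. Let $a$ be a function of $(\phi_s)_{s\in S}$ and of independent randomness.*

*(b) If $\kappa\ge2$, then $\mathbb E|a-\sin2\pi\phi_t|\ge\sqrt3/\pi$.*

*(c) If $\kappa<\infty$, then $\mathbb E|a-\psi(\phi_t)|\ge v_\psi-V/\kappa$.*

*Proof.* (a) The prescribed values define a homomorphism from the group generated by $S\cup\{t\}$ to $\mathbb R/\mathbb Z$. Since $\mathbb R/\mathbb Z$ is divisible, it extends to $L^{-1}\mathbb Z^q$. Every homomorphism from this lattice to $\mathbb R/\mathbb Z$ has the form $\langle\omega',\cdot\rangle$.

Translating $\omega$ by $\omega'$ shows that $(a,\phi_t)$ and $(a,\phi_t+\delta)$ have the same law.

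(b) Take $\delta=\lfloor\kappa/2\rfloor/\kappa\in[\frac13,\frac12]$, or $\delta=\frac12$ if $\kappa=\infty$. Since $t\ne0$, the phase $\phi_t$ is uniform. By the triangle inequality, the expectation is at least

$$\tfrac12\,\mathbb E|\sin2\pi\phi_t-\sin2\pi(\phi_t+\delta)|=\tfrac2\pi\sin\pi\delta\ge\sqrt3/\pi .$$

(c) The expectation equals $\mathbb E\,\kappa^{-1}\sum_{i<\kappa}|a-\psi(\phi_t+i/\kappa)|$. This is a Riemann sum of a function of variation at most $V$. It is therefore within $V/\kappa$ of the integral, which is at least $v_\psi$. ∎

**Lemma 13.** *Let $A\subset U\subset\mathbb Q$ be finite, and suppose that $U$ lies in the group generated by $A$. At most $2^{|A|}$ vectors $(\sin2\pi\omega t)_{t\in U}$ have any prescribed values on $A$.*

*Proof.* Each label on $A$ leaves at most two choices of phase, and the phases on $A$ determine those on $U$. ∎

*Proof of Proposition 2.* Here $t_i=(16^i+1)/16^i$. Consider the $n+1$ training and test points together. With probability at least $1-2(2/3)^{n+1}$, their indices include an odd number $c$ and an even number $d$. Assume this, and let $M$ be the largest index.

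The integers $16^Mt_c$, $16^Mt_d$ and $16^Mt_M$ have greatest common divisor $1$. Indeed, the last one is odd. An odd prime dividing the first two would give $16^c\equiv16^d\equiv-1$, and hence both $16^{cd}\equiv1$ and $16^{cd}\equiv-1$. So $A=\{t_c,t_d,t_M\}$ generates $16^{-M}\mathbb Z$, which contains all $n+1$ points.

Call a position *ambiguous* if some parameter fits the other $n$ labels but not this one. Its input cannot be repeated, so at most three ambiguous positions have inputs in $A$. The remaining ones give distinct incorrect label vectors that are correct on $A$. By Lemma 13 there are at most seven of these.

ERM fits the training sample exactly, so it errs only when the test position is ambiguous. Exchangeability and the bound $2$ on the loss give the result. ∎

## B Proof of Theorem 5

Put $\lambda=\lceil\log N\rceil$ and $\xi=N\omega$, so that the clean label at $j/N$ is $\psi(\xi/j)$.

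**Smooth numbers.** An integer is *$Y$-smooth* if it has no prime factor above $Y$. Let $J_Y$ be the set of $Y$-smooth $j\le N$, with $J_Y=\emptyset$ for $Y<1$, and put $\sigma(Y)=|J_Y|/N$. We use two classical facts [20, Chapter III.5]. The first is $\rho(u)\le1/\Gamma(u+1)$. The second is

$$\sigma(Y)=\rho(\log N/\log Y)+O(1/\log Y),\quad\text{uniformly for }2\le Y\le N.$$

Let $F(\alpha)=\rho(1/\alpha)$ for $\alpha>0$, and $F(\alpha)=0$ otherwise. For $u=1/\alpha>1$ we have $F'(\alpha)=u\rho(u-1)\le u/\Gamma(u)$. So $F$ is nondecreasing and Lipschitz.

For every $Y>0$ we have $\sigma(Y)=F(\log Y/\log N)+O(\eta)$. This is trivial for $Y\ge N$, and it is the quoted estimate for $N^{1/\log\log N}\le Y\le N$. For smaller $Y$, monotonicity bounds both terms by $\rho(\log\log N)+O(\eta)=O(\eta)$. Consequently,

$$1-\sigma(Y)=D_N(B)+O(\eta)\quad\text{whenever }|\log(Y/B)|=O(\log\lambda).\tag{1}$$

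**Lower bound.** Fix a modality and a learner, and let $\theta$ be random. Extend the training inputs to an independent uniform sequence $\tau=(j_1,\dots,j_{n+m})$, where $m=B\lambda^2$. Let $\phi_i$ be the phase at $j_i$. Let $W\in\{0,1\}^{nb}$ collect the values of the modality on the training inputs. By the chain rule,

$$\sum_{k=n}^{n+m-1}I(W;\phi_{k+1}\mid\tau,\phi_1,\dots,\phi_k)\le nb\log2 .$$

Choose $k$ whose term is at most $\lambda^{-2}$, and use $j_{k+1}$ as the test input.

The prediction is a function of $(\tau,\phi_1,\dots,\phi_k,W)$ and of independent randomness, which includes the label noise. Redraw $W$ from its conditional law given $(\tau,\phi_1,\dots,\phi_k)$. By Pinsker's inequality, this changes the joint law with $\phi_{k+1}$ by $O(1/\lambda)$ in total variation. It therefore changes the risk by $O(1/\lambda)$. After the change, Lemma 12 applies conditionally on $\tau$, with $S$ the first $k$ inputs.

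Put $Y=2B\lambda^3$, so that $k\le Y/\lambda$. With probability $1-\sigma(Y)$, the largest prime factor $p$ of $j_{k+1}$ exceeds $Y$. Given such a $j_{k+1}$, the probability that $p$ divides one of $j_1,\dots,j_k$ is at most $k/p\le1/\lambda$. If it divides none of them, then $p\mid\kappa$. Lemma 12(c) and (1) now give

$$R^{\rm avg}_N(n,b)\ge v_\psi(1-\sigma(Y))-V/Y-O(1/\lambda)=v_\psi D_N(B)-O(\eta).$$

The inequality $R^{\rm avg}_N\le R^{\max}_N$ is immediate.

**A small net.** For $Y\ge1$, every $j\in J_Y$ divides

$$Q=\prod_{p\le Y}p^{\lfloor\log N/\log p\rfloor},\qquad\text{and}\qquad\log Q\le\pi(Y)\log N.\tag{2}$$

The curve $\xi\mapsto(\psi(\xi/j))_{j\in J_Y}$ has period $Q$. Its variation over a period, in the supremum norm, is at most $\sum_jVQ/j\le VQN$. Group the parameters by the integer part of $N$ times the accumulated variation, and keep one from each group. This gives a $1/N$-net of size at most

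$$1+VQN^2\le2^{C_0Y\lambda},$$

where $C_0$ depends only on $V$.

**Upper bound.** We show that, for some $Y$ as in (1) and for every $\theta$, the learner can select a net element $\hat h$ with

$$\mathbb E\big[\mathbf 1_{j\in J_Y}\,|\hat h(j)-\psi(\xi/j)|\big]=O(1/\lambda).\tag{3}$$

If the chosen $Y$ is below $1$, there is nothing to select.

For $b=0$, take $Y=n/\lambda^5$ and minimize $\frac1n\sum_i\mathbf 1_{j_i\in J_Y}(h(j_i)-z_i)^2$ over the net. Since the noise has mean zero, the expectation of this objective is $\mathbb E[\mathbf 1_{j\in J_Y}(h(j)-\psi(\xi/j))^2]$ plus a constant independent of $h$. The summands lie in $[0,9]$. By Hoeffding's inequality, the expected maximal deviation over the net is $O(\sqrt{Y\lambda/n})=O(\lambda^{-2})$. The minimizer thus has expected squared error $N^{-2}+O(\lambda^{-2})$ on $J_Y$, and Cauchy–Schwarz gives (3).

For $b\ge1$, we may assume $n\le N$, because $D_N$ already vanishes at $n=N$. Take

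$$k=\max\{1,\lfloor n/\lambda^2\rfloor\},\qquad Y=\frac{kb}{C_0\lambda}.$$

Then $B/(4\lambda^2)\le kb\le B$. The index of the net element assigned to $\theta$ fits into $k$ blocks of $b$ bits. Let $\gamma(\theta,j/N)$ be block number $j\bmod k$. Each block is sampled with probability at least $1/(2k)$. If $k>1$, the probability of missing some block is at most

$$ke^{-n/(2k)}\le Ne^{-\lambda^2/2}=O(1/\lambda).$$

If $k=1$, no block is missed. This gives (3) again.

Outside $J_Y$, predict a minimizer in the definition of $v_\psi$. For a random $\theta$ every phase is uniform, so this part of the risk equals $v_\psi(1-\sigma(Y))$. Predicting $0$ instead costs at most $1-\sigma(Y)$ for every $\theta$. Together with (1) and (3), this proves both upper bounds.

**The Gaussian average.** For the upper bound, take $Y=n/\lambda^5$. By the net, the sample points in $J_Y$ contribute $O(\sqrt{nY\lambda}+n/N)=O(n/\lambda)$. Every other point contributes at most $\mathbb E|\zeta_i|=\sqrt{2/\pi}$.

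For the lower bound, take $Y=n\lambda$. Call position $i$ *private* if the largest prime factor $p$ of $j_i$ exceeds $Y$ and divides no other $j_l$. The expected fraction of private positions is at least $1-\sigma(Y)-1/\lambda$. For each of them, Lemma 12(a) gives a frequency with phase $\operatorname{sgn}(\zeta_i)\lfloor p/4\rfloor/p$ at position $i$ and phase $0$ at all other positions. The sum of these frequencies has label $\operatorname{sgn}(\zeta_i)(1-O(1/Y))$ at private positions and label $0$ elsewhere. Applying (1) to both bounds completes the proof. ∎

## C Proof of Theorem 8

**Lower bound.** Choose an irredundant set of size $s=\min\{r,n+1\}\ge2$. Put mass $1/(n+1)$ on each of $s-1$ of its points, and the remaining mass on the last one. The test input is absent from the training sample with probability at least

$$\frac{s-1}{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac s{2e(n+1)}.$$

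On this event it lies outside the group generated by the training inputs. For a random $\theta$, Lemma 12(b) gives risk at least $\frac{\sqrt3}{2\pi e}\cdot\frac s{n+1}$. Finally, $\frac{\sqrt3}{2\pi e}>\frac1{10}$.

**Upper bound.** Predicting $0$ has risk at most $1$. For the other bound, let $U$ be the set of values of $t$ among the training inputs and the test input. By a fixed rule depending only on $U$, choose a minimal $A\subset U$ that generates the same group as $U$. Minimality makes $A$ irredundant, so $|A|\le r$.

At the test input $t$, the learner acts as follows.

- If $t$ occurs in the training sample, it copies the label.
- Otherwise, if $t\in A$, it predicts $0$.
- Otherwise, it lists the label vectors on $U$ that agree with the observed labels on $A$ and on $\{t'\in U:t'<t\}$. It predicts their most frequent value at $t$, breaking ties by a fixed rule.

Fix the $n+1$ inputs and $\theta$, and let each position in turn be the test position. Positions in $A$ cost at most $|A|$ in total. Now scan $U\setminus A$ in increasing order. By Lemma 13, the list starts with at most $2^{|A|}$ vectors. It always contains the true vector, and each wrong prediction at least halves it. There are therefore at most $|A|$ further errors, each costing at most $2$. By exchangeability, the risk is at most $3r/(n+1)$.

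**The grid.** For a nonempty set $S$ of positive integers, the numbers $1/j$ with $j\in S$ generate $\operatorname{lcm}(S)^{-1}\mathbb Z$. Hence the reciprocals of the primes are irredundant. Conversely, in an irredundant set of at least two reciprocals, each denominator contains some prime to a higher power than all the other denominators do. Different denominators receive different primes, so $r=\pi(N)$. ∎

## D Proof of Theorem 10

**Part 1.** If the test input lies in the real span of the training inputs, then its $y$ is determined. The label is a linear function of the $2K$ features $\sin2\pi\langle w_l,y\rangle$ and $\cos2\pi\langle w_l,y\rangle$. So the label is determined if, in addition, its feature vector lies in the span of the training feature vectors. In all other cases, predict $0$. Among $n+1$ vectors in $\mathbb R^d$, at most $d$ lie outside the span of the rest. Exchangeability gives the bound.

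**Part 2.** Since $w_1\ne0$, the composite class contains $t\mapsto\sin2\pi\langle\omega,(t,1)\rangle$ for every $\omega\in\mathbb R^{q+1}$. The lower bound of Appendix C applies verbatim to $T\times\{1\}$.

**Part 3.** We use the following result.

*Theorem (Evertse, Schlickewei and Schmidt [7]). Let $\Gamma$ be a subgroup of $(\mathbb C^*)^s$ of rank at most $q$, and let $c_1,\dots,c_s\in\mathbb C^*$. The equation $\sum_lc_lu_l=1$ has at most $\exp((6s)^{3s}(q+1))$ solutions $u\in\Gamma$ for which no nonempty subsum vanishes.*

The difference of two composite hypotheses can be written as $\sum_{l=1}^Jc_l\chi_l(t)$. Here $J\le4K$, each $c_l$ is nonzero, and each $\chi_l:\mathbb Q^q\to\mathbb C^*$ is a homomorphism. We claim that its zero set is a union of at most $C_1(K,q)$ cosets of subgroups of $\mathbb Q^q$. This is clear if $J=0$.

At a zero $t$, partition the terms into minimal vanishing subsums. In each block $I$, let $l_0$ be the smallest index and put

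$$u_I(t)=\big(\chi_l(t)/\chi_{l_0}(t)\big)_{l\in I\setminus\{l_0\}}.$$

This vector solves $\sum_l(-c_l/c_{l_0})u_l=1$ with no vanishing subsum. It lies in the group $u_I(\mathbb Q^q)$, which has rank at most $q$. So the number of possible choices of the partition and the vectors $u_I(t)$ is bounded in terms of $K$ and $q$. Each choice that occurs specifies a fibre of a homomorphism, which is a coset. The difference vanishes on that entire coset. This proves the claim.

Suppose that $S\subset T$ is shattered by cosets. Then each $t\in S$ lies outside some coset containing $S\setminus\{t\}$. A coset is closed under integer combinations whose coefficients sum to $1$, so $S\times\{1\}$ is irredundant. Thus cosets have VC dimension at most $\tilde r$ on $T$.

By [5], unions of at most $C_1$ cosets have VC dimension $d=O(\tilde rC_1\log(3C_1))$, and so do their complements. The set on which an ERM errs is such a complement, and it contains no training input. By the $\varepsilon$-net theorem [5], its expected mass is $O(d\log(n+1)/n)$. The loss is at most $2$, which finishes the proof. ∎

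## E Proof of Theorem 11

Let $2^{a(N)}$ be the number of sign patterns $(\operatorname{sgn}\sin(2\pi\xi/j))_{j\le N}$ with $\xi\in\mathbb R$. Call $S\subset\{1,\dots,N\}$ *dissociated* if $\sum_{j\in S}e_j/j\ne0$ for every nonzero $e\in\{0,\pm1\}^S$. Let $d(N)$ be the largest size of a dissociated set. Both $a(N)$ and $d(N)$ lie in $[1,N]$. Finally, put

$$P(N)=\prod_{i\ge3}\operatorname{Log}_iN,\qquad\Phi(N)=\frac{N\,P(N)}{\operatorname{Log}N}.$$

We will show that the VC dimension lies between $\Omega(d(N))$ and $a(N)$, and then that $a=O(\Phi)$ and $d=\Omega(\Phi)$.

**Step 1: comparison with the VC dimension.** The upper bound $a(N)$ is immediate. For the lower bound, let $S$ be dissociated and nonempty. For $e\in\{\pm1\}^S$, the Riesz product

$$R_e(\xi)=\prod_{j\in S}\big(1+e_j\sin(2\pi\xi/j)\big)$$

is nonnegative. It has mean $1$ over a period, because every nonconstant term in its expansion has a nonzero frequency. Also, $\mathbb E_e[e_jR_e(\xi)]=\sin(2\pi\xi/j)$ for uniform $e$. Bounding a maximum below by an $R_e$-weighted mean gives

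$$\mathbb E_e\max_\xi\sum_{j\in S}e_j\operatorname{sgn}\sin(2\pi\xi/j)\ \ge\ \sum_{j\in S}\mathbb E_\xi|\sin(2\pi\xi/j)|=\frac2\pi|S|.$$

If there are $H$ sign patterns on $S$, Massart's lemma bounds the left side by $\sqrt{2|S|\log H}$. Hence $\log H\ge2|S|/\pi^2$. If $v$ is the VC dimension on $S$, Sauer's lemma gives $\log H\le v\log(\mathrm e|S|/v)$. Therefore $v=\Omega(|S|)$.

**Step 2: two recursions.** For large $N$, put $s=\lfloor(\log N)/4\rfloor$ and $Y=N/(s+1)$. For a function $u$ on the positive integers, define

$$(\mathcal Su)(N)=\sum_{Y<p\le N}u(\lfloor N/p\rfloor),$$

where the sum is over primes. Every argument $\lfloor N/p\rfloor$ is at most $s$. We claim that

$$a(N)\le(\mathcal Sa)(N)+O(N/\log N),\qquad d(N)\ge(\mathcal Sd)(N).\tag{4}$$

On the $Y$-smooth integers, the sign pattern has period $Q$ in $\xi$, with $Q$ as in (2). It changes only at $\xi\in\frac12\mathbb Z$, so it takes at most $4Q$ values. Moreover, $\log Q\le\pi(Y)\log N=O(N/\log N)$. Every other integer is a multiple of a prime $p>Y$. The pattern of $\xi$ on the multiples of $p$ is the pattern of $\xi/p$ on $\{1,\dots,\lfloor N/p\rfloor\}$. Multiplying these counts gives the first inequality.

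For the second, choose for each prime $p\in(Y,N]$ a largest dissociated set $S_p\subset\{1,\dots,\lfloor N/p\rfloor\}$. The sets $pS_p$ are disjoint, since $s<Y$. A relation on their union has the form $\sum_pc_p/p=0$, where $c_p$ is a signed sum of reciprocals from $S_p$.

Let $L=\operatorname{lcm}(1,\dots,s)$, so that $L\le\mathrm e^{2s}\le\sqrt N$. Each $Lc_p$ is an integer, and $|Lc_p|\le s\sqrt N<p$. Clearing denominators in the relation shows that $p\mid Lc_p$. Hence every $c_p$ is zero, and the relation is trivial. So the union is dissociated, which proves (4).

**Step 3: $\Phi$ is nearly a fixed point.** Put $w=\log_3N$ and $\epsilon_N=(\log w)^{-1/2}$. We claim that

$$(\mathcal S\Phi)(N)=(1+O(\epsilon_N))\,\Phi(N).\tag{5}$$

The prime number theorem, with error term $O(u/\log^5u)$, shows that uniformly for $M\le s$ the number of primes with $\lfloor N/p\rfloor=M$ is $(1+O(\eta))N/(M(M+1)\log N)$. Thus

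$$(\mathcal S\Phi)(N)=(1+O(\eta))\,\frac N{\log N}\sum_{M\le s}\frac{P(M)}{(M+1)\operatorname{Log}M}.$$

For $u\ge1$, let $\Pi(u)=u\prod_{i\ge1}\operatorname{Log}_iu$. Then $P(M)=\Pi(\operatorname{Log}_3M)$ and $P(N)=w\,\Pi(\log w)$. The function $\Pi$ is continuous and increasing. Wherever it is differentiable,

$$u(\log\Pi)'(u)=1+\sum_{i\ge1:\ \operatorname{Log}_iu>1}\frac1{\operatorname{Log}_1u\cdots\operatorname{Log}_iu}\le1+\sum_{i\ge1}\mathrm e^{1-i}<3.$$

So $\Pi(u)/u^3$ is decreasing.

The weights $1/((M+1)\operatorname{Log}M)$ for $M\le s$ sum to $w+O(1)$. For all these $M$ we have $P(M)\le\Pi(\log w)$. Those with $\operatorname{Log}_2M<w/\log w$ carry total weight $O(w/\log w)$. For the others, $\operatorname{Log}_3M\ge\log w-\log\log w$, and hence

$$P(M)\ge\Big(1-\frac{\log\log w}{\log w}\Big)^3\,\Pi(\log w).$$

The sum is therefore $(1+O(\epsilon_N))\,w\,\Pi(\log w)$, which proves (5).

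**Step 4: iteration.** Fix a large $N_0$ and put $N_{i+1}=\mathrm e^{N_i}$. Define

$$U_i=\max_{M\le N_i}\frac{a(M)}{\Phi(M)},\qquad L_i=\min_{M\le N_i}\frac{d(M)}{\Phi(M)}.$$

For $N\in(N_i,N_{i+1}]$, the operator $\mathcal S$ uses only arguments at most $N_i$. Also, $N/\log N\le\Phi(N)/w\le\epsilon_N\Phi(N)$. By (4) and (5), there is an absolute constant $C$ with

$$U_{i+1}\le(1+C\epsilon_{N_i})U_i+C\epsilon_{N_i},\qquad L_{i+1}\ge(1-C\epsilon_{N_i})L_i .$$

Choose $N_0$ so that $C\epsilon_{N_0}<\frac12$. Since $\epsilon_{N_{i+4}}=N_i^{-1/2}$, the series $\sum_i\epsilon_{N_i}$ converges. Hence $\sup_iU_i<\infty$ and $\inf_iL_i>0$. Together with Step 1, this proves the theorem. ∎
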